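# AN ELEMENTARY CONVERGENCE PROOF FOR SPARSE SDP-RELAXATIONS UNDER THE RUNNING INTERSECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lasserre's sparse SDP-relaxations for minimizing a polynomial on a compact basic semi-algebraic set. His convergence theorem assumes that the blocks of variables have the running intersection property and that each block carries a ball constraint. We give a simpler proof of the whole theorem under the same assumptions. The convergence proof uses no measures, no Weierstrass approximation and no previously known Positivstellensatz. The idea is to split into nonnegative block terms the *finite table of Bernstein coefficients* of a polynomial, rather than the polynomial itself. As a by-product, on the hypercube and under the running intersection property, sparse polynomials bounded below by $\varepsilon>0$ have sparse Schmüdgen-type certificates of degree $O(\varepsilon^{-1/2})$.

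*Key words and phrases.* Polynomial optimization; sparsity; semidefinite relaxations; Bernstein polynomials.

## 1. Introduction

Given $f,g_1,\dots,g_m\in\mathbb{R}[X]=\mathbb{R}[X_1,\dots,X_n]$, we are concerned with the problem

$$\mathbf{P}:\quad \inf\,\{f(x)\mid x\in\mathbf{K}\},\tag{1.1}$$

whose feasible set

$$\mathbf{K}:=\{x\in\mathbb{R}^n\mid g_j(x)\ge 0,\quad j=1,\dots,m\}\tag{1.2}$$

is compact. The semidefinite programming (SDP) relaxations of [12] quickly become too large when $n$ grows. Often, however, $\{1,\dots,n\}$ is covered by small *blocks* $I_1,\dots,I_p$ such that each constraint, and each monomial of $f$, involves a single block. For such problems Waki et al. [18] introduced much smaller relaxations, with one moment matrix per block.

Lasserre [13, Theorem 3.6] added one redundant ball constraint per block. He showed that the resulting relaxations converge if the blocks have the *running intersection property*:

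$$\text{for each } k=2,\dots,p \text{ there is } l<k \text{ with}\quad I_k\cap(I_1\cup\dots\cup I_{k-1})\subseteq I_l.\tag{1.3}$$

His proof extracts a limit of nearly optimal solutions and represents it on each block by a measure, using Putinar's theorem [15]. It then glues these measures by disintegration. A sparse version of Putinar's theorem follows when $\mathbf{K}$ has an interior point, a restriction removed by Kojima and Muramatsu [10].

The simplest earlier proof that we know of is due to Grimm, Netzer and Schweighofer [9], who establish the sparse representation directly. They first use a penalty to obtain a polynomial positive on a cube. Next they split it into positive block polynomials, by induction on the blocks. Each step of this induction forms a partial minimum, proves that it is continuous, and replaces it with a polynomial by the Weierstrass theorem, at the cost of part of the positivity margin. Finally they apply to each piece Cassier's theorem [7], which is Putinar's theorem for a ball and is quoted without proof.

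**Contribution.** We keep the penalty of [9] and replace the other two stages. We expand the penalized polynomial in the Bernstein basis, in all $n$ variables at once. Its coefficients form a finite nonnegative table which is a sum of block tables, and we split this table. The gain is threefold:

(a) The splitting is finite and exact. A partial minimum of a polynomial need not be a polynomial, but a partial minimum of a table is a table. So the continuity argument, the Weierstrass theorem and the margins all disappear.

(b) No Positivstellensatz is needed afterwards, because the entries of the block tables are already the weights of the certificate.

(c) Sparsity costs only one short lemma about finite sets (Lemma 4.1). The rest is the work that the method requires for a single block.

The proof of the sparse representation theorem thus takes about a page and rests on compactness and the binomial theorem. Convergence of the optimal values, and of the first-order moments when the minimizer is unique, follows in a few lines. Lasserre's theorem also contains a duality statement, which we obtain, as he does, from Slater's condition.

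The approximation step that we remove also has a quantitative cost. Following [9], Korda, Magron and Ríos-Zertuche [11, Theorem 2] obtained, under (1.3), sparse Schmüdgen-type certificates of degree $O(\varepsilon^{-(\kappa+3)/2})$ for sparse polynomials $h\ge\varepsilon$ on $[-1,1]^n$. Here $\kappa$ is the size of the largest block. Splitting a table instead gives $O(\varepsilon^{-1/2})$, the order proved by Laurent and Slot [14] in the dense case.

**Link with related literature.** Taken separately, our ingredients are known.

- The penalty comes from Schweighofer [16], in the form used in [9, Theorem 4].
- The eventual positivity of Bernstein coefficients goes back to Bernstein [3]. De Klerk and Laurent [8] used Bernstein polynomials to build dense certificates on the hypercube.
- Passing from products of affine functions to a ball constraint is a device of Berr and Wörmann [4] and of [16]; see also Averkov [1, Lemma 6]. For $p=1$ our argument is a variant of the proofs in [1, 16].
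- Lemma 4.1 is the elimination step of nonserial dynamic programming [5], and the finite counterpart of [9, Lemma 3].

Related exactness results for discrete problems of small tree-width appear in Wainwright and Jordan [17]. Bienstock and Muñoz [6] approximate continuous problems by such discrete ones. Sparse certificates made of products of constraints appear in Weisser, Lasserre and Toh [19], where they are deduced from the sparse Putinar theorem. What we have not seen before is the elimination applied to the coefficient table, and the resulting proof of Lasserre's theorem.

Section 2 fixes notation and Section 3 states the results. Section 4 contains the entire proof of Lasserre's theorem. The degree bound, which that proof does not use, is treated in an appendix.

## 2. Notation and definitions

Let $\{1,\dots,n\}=I_1\cup\dots\cup I_p$ and $n_k:=|I_k|$. Write $\mathbb{R}[X(I_k)]$ for the polynomials in the variables $X(I_k)=\{X_i\mid i\in I_k\}$, and $\Sigma_k$ for the sums of squares of such polynomials.

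A polynomial is *sparse* if it lies in $\mathbb{R}[X(I_1)]+\dots+\mathbb{R}[X(I_p)]$, that is, if each of its monomials involves a single block. Let $\Gamma_r$ be the set of $\alpha\in\mathbb{N}^n$ for which $X^\alpha$ is sparse and of degree at most $2r$. A vector $y=(y_\alpha)_{\alpha\in\Gamma_r}$ defines a linear functional $L_y$ on the sparse polynomials of degree at most $2r$, by $L_y(X^\alpha):=y_\alpha$.

2.1. **Moment and localizing matrices.** Let $g\in\mathbb{R}[X(I_k)]$ and $2d+\deg g\le 2r$. The *localizing matrix* $M_d(g\,y,I_k)$ is the matrix, in the monomial basis, of the quadratic form

$$q\mapsto L_y(g\,q^2),\qquad q\in\mathbb{R}[X(I_k)],\quad\deg q\le d.\tag{2.1}$$

The choice $g=1$ gives the *moment matrix* $M_d(y,I_k)$.

## 3. Main result

The hypotheses are those of [13].

**Assumption 3.1.** *For some $M>0$, every $x\in\mathbf{K}$ satisfies $\|x\|_\infty<M$.*

The ball constraints

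$$g_{m+k}:=n_kM^2-\|X(I_k)\|^2\ge0,\qquad k=1,\dots,p,\tag{3.1}$$

then hold on $\mathbf{K}$. We append them to its description and put $m':=m+p$.

**Assumption 3.2.** (i) *There is a partition $J_1,\dots,J_p$ of $\{1,\dots,m'\}$ with $g_j\in\mathbb{R}[X(I_k)]$ whenever $j\in J_k$.*

(ii) *The polynomial $f$ is sparse.*

(iii) *The blocks satisfy (1.3).*

3.1. **Convergent SDP-relaxations.** We discard any $g_j$ that is the zero polynomial, since it imposes no condition, and set $r_j:=\lceil(\deg g_j)/2\rceil$. For $2r\ge\max[\deg f,\max_j2r_j]$, the relaxation of order $r$ is

$$\mathbf{Q}_r:\quad\left\{\begin{array}{lll}\inf\limits_y & L_y(f)\\ \text{s.t.} & M_r(y,I_k)\succeq0, & k=1,\dots,p,\\ & M_{r-r_j}(g_j\,y,I_k)\succeq0, & j\in J_k,\quad k=1,\dots,p,\\ & y_0=1.\end{array}\right.\tag{3.2}$$

Let $\mathcal{Q}$ be the convex cone of all polynomials

$$\sum_{k=1}^p\Big(q_k+\sum_{j\in J_k}q_{jk}\,g_j\Big),\qquad q_k,\,q_{jk}\in\Sigma_k.\tag{3.3}$$

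The dual SDP $\mathbf{Q}_r^*$ maximizes $\lambda$ subject to $f-\lambda$ having the form (3.3) with $\deg q_k,\ \deg q_{jk}g_j\le2r$. We denote the optimal value of $\mathbf{P}$ by $\min\mathbf{P}$, which is $+\infty$ if $\mathbf{K}=\emptyset$.

**Theorem 3.3** (Lasserre [13, Theorem 3.6])**.** *Under Assumptions 3.1 and 3.2 the following hold.*

(a) $\inf\mathbf{Q}_r\uparrow\min\mathbf{P}$ *as* $r\to\infty$.

(b) *Suppose that $\mathbf{K}$ has an interior point. Then $\inf\mathbf{Q}_r=\sup\mathbf{Q}_r^*$, and the supremum is attained for all large $r$.*

(c) *Suppose that $\mathbf{P}$ has exactly one global minimizer $x^*$. For large $r$, let $y^r$ be feasible for $\mathbf{Q}_r$ with $L_{y^r}(f)\le\inf\mathbf{Q}_r+\delta_r$, where $\delta_r\to0$ (for instance $\delta_r=1/r$). Then $L_{y^r}(X_i)\to x_i^*$ for $i=1,\dots,n$.*

The proof is in §4.2.

3.2. **A sparse representation result.** We deduce Theorem 3.3 from the next statement, which is proved from scratch in §4.1. It does not require $\mathbf{K}$ to have an interior point.

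**Theorem 3.4** ([13, 10, 9])**.** *Under Assumptions 3.1 and 3.2, every sparse polynomial $h$ that is strictly positive on $\mathbf{K}$ belongs to $\mathcal{Q}$.*

3.3. **A degree bound on the hypercube.** Let $T_a$ be the Chebyshev polynomials, so that $T_a(\cos\theta)=\cos a\theta$, and let $T_\alpha(X):=\prod_iT_{\alpha_i}(X_i)$.

**Proposition 3.5.** *Assume (1.3). Let $h=\sum_\alpha c_\alpha T_\alpha$ be sparse of degree $d\ge1$, with $h\ge\varepsilon>0$ on $[-1,1]^n$, and put $A:=\sum_\alpha|c_\alpha|$. For every integer $N\ge\pi d\sqrt{2A/\varepsilon}$ one can write*

$$h=\sum_{k=1}^p\ \sum_{S\subseteq I_k}\sigma_{kS}\prod_{i\in S}(1-X_i^2),\qquad\sigma_{kS}\in\Sigma_k,\tag{3.4}$$

*where each term has degree at most $N+1$ in each variable.*

This is proved in the appendix. The certificate (3.4) allows products of constraints, so the bound concerns the Schmüdgen-type hierarchy of [11], and not $\{\mathbf{Q}_r\}$.

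## 4. Proofs

We shall twice use compactness in the following form.

**(C)** *Let $h_1\le h_2\le\cdots$ be continuous functions on a compact set. If at each point some $h_t$ is positive, then some $h_t$ is positive at all points.*

Indeed, the sets $\{h_t>0\}$ form an increasing open cover.

Property (1.3) enters only through the next lemma. A function of $s=(s_1,\dots,s_n)$ is called *$I$-local* if it depends only on the $s_i$ with $i\in I$.

**Lemma 4.1.** *Let $G$ be a finite nonempty set, and let $I_1,\dots,I_p$ be any subsets of $\{1,\dots,n\}$ satisfying (1.3). Suppose that $\varphi:G^n\to[0,\infty)$ is a sum $\varphi_1+\dots+\varphi_p$ in which $\varphi_k$ is $I_k$-local. Then the $\varphi_k$ can be chosen nonnegative.*

*Proof.* We use induction on $p$, the case $p=1$ being clear. Let $D:=I_p\setminus(I_1\cup\dots\cup I_{p-1})$, and let $\mu$ be the function obtained by minimizing $\varphi_p$ over the coordinates in $D$. Write

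$$\varphi=(\varphi_1+\dots+\varphi_{p-1}+\mu)+(\varphi_p-\mu).$$

The second bracket is nonnegative and $I_p$-local. As $\varphi_1,\dots,\varphi_{p-1}$ do not involve the coordinates in $D$, the first bracket is the minimum of $\varphi$ over these coordinates, so it is nonnegative too. Finally, $\mu$ is $(I_p\setminus D)$-local, so by (1.3) it can be absorbed into some $\varphi_l$ with $l<p$. The induction hypothesis now applies to the first bracket. $\square$

4.1. **Proof of Theorem 3.4.** Put $R:=\sqrt n\,M$ and $\mathbf{B}:=[-R,R]^n\supseteq\mathbf{K}$.

*Step 1: from $\mathbf{K}$ to the cube.* Choose $c>0$ with $c\,g_j\le1$ on $\mathbf{B}$ for all $j$, and let

$$h_t:=h-\sum_{j=1}^{m'}(1-c\,g_j)^{2t}g_j,\qquad t=1,2,\dots$$

Each $h_t$ is sparse, and $h-h_t\in\mathcal{Q}$. At a point $x\in\mathbf{B}$, the $j$th term of the sum is nonincreasing in $t$. It tends to $0$ if $g_j(x)\ge0$, and to $-\infty$ otherwise. So $h_t(x)$ increases to $h(x)>0$ if $x\in\mathbf{K}$, and to $+\infty$ if $x\notin\mathbf{K}$. By (C), some $F:=h_t$ is positive on $\mathbf{B}$. It remains to show that $F\in\mathcal{Q}$.

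*Step 2: from the cube to a table.* Let $U_i:=(R+X_i)/(2R)$ and write $F=H(U_1,\dots,U_n)$. The polynomial $H$, with coefficients $H_\alpha$, is sparse and positive on $[0,1]^n$.

For $N>\deg H$, let $G:=\{0,\dots,N\}$, and let $b_s(Z):=\binom Ns Z^s(1-Z)^{N-s}$ for $s\in G$. Expanding $Z^a\,(Z+(1-Z))^{N-a}$ gives, for $0\le a\le N$,

$$Z^a=\sum_{s=a}^N\binom{N-a}{s-a}Z^s(1-Z)^{N-s}=\sum_{s\in G}\Big(\prod_{l=0}^{a-1}\frac{s-l}{N-l}\Big)\,b_s(Z).\tag{4.1}$$

Applying (4.1) to each variable of each monomial of $H$, we obtain

$$F=\sum_{s\in G^n}\varphi(s)\prod_{i=1}^nb_{s_i}(U_i),\qquad\varphi(s):=\sum_\alpha H_\alpha\prod_{i=1}^n\prod_{l=0}^{\alpha_i-1}\frac{s_i-l}{N-l}.\tag{4.2}$$

The factor $(s_i-l)/(N-l)$ differs from $s_i/N\in[0,1]$ by at most $l/(N-l)$, and $l<\deg H$. Hence $\max_{s\in G^n}|\varphi(s)-H(s/N)|\to0$ as $N\to\infty$. Since $H$ has a positive minimum on $[0,1]^n$, we may fix $N$ with $\varphi\ge0$ on $G^n$.

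*Step 3: splitting the table.* Because $H$ is sparse, each term in the definition of $\varphi$ is $I_k$-local for some $k$. By Lemma 4.1, $\varphi=\varphi_1+\dots+\varphi_p$ with $\varphi_k$ nonnegative and $I_k$-local. Insert this in (4.2). The case $a=0$ of (4.1) reads $\sum_sb_s=1$, so in the $k$th term the indices $s_i$ with $i\notin I_k$ sum out:

$$F=\sum_{k=1}^p\ \sum_{s\in G^{I_k}}\varphi_k(s)\prod_{i\in I_k}b_{s_i}(U_i).\tag{4.3}$$

*Step 4: (4.3) is the certificate.* Put

$$\rho_k:=R^2-\|X(I_k)\|^2=g_{m+k}+(n-n_k)M^2.$$

The cone $\mathcal{P}_k:=\Sigma_k+\rho_k\Sigma_k$ is contained in $\mathcal{Q}$. (Normally $m+k\in J_k$. If $m+k$ lies in another $J_l$, then $I_k\subseteq I_l$ and the inclusion still holds.) This cone is closed under multiplication, because $\rho_k^2\in\Sigma_k$. It contains $U_i$ and $1-U_i$ for every $i\in I_k$, because

$$2R\,(R\pm X_i)=(R\pm X_i)^2+\sum_{l\in I_k\setminus\{i\}}X_l^2+\rho_k.$$

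So the $k$th term of (4.3) lies in $\mathcal{P}_k$, and $F\in\mathcal{Q}$. $\square$

**Remark 4.2.** The constraints (3.1) served only to give $\mathcal{P}_k\subseteq\mathcal{Q}$. They can be dropped if, for some $R>0$ and every $k$, one has $R^2-\|X(I_k)\|^2\in\Sigma_k+\sum_{j\in J_k}g_j\Sigma_k$. So the same proof gives the archimedean form of the theorem stated in [9, Corollary 5].

**Example 4.3.** To see Step 3 at work, take $I_1=\{1,2\}$, $I_2=\{2,3\}$ and

$$H=(1-U_1+U_1U_2)+U_3(1-2U_2).$$

Minimizing the second term over $U_3\in[0,1]$ gives $\min[0,1-2U_2]$, which is not a polynomial and would have to be approximated. With $N=1$, the table $\varphi$ consists of the values of $H$ on $\{0,1\}^3$, and these are nonnegative. The function $\mu$ of Lemma 4.1 is just the pair of numbers $0$ and $-1$, taken at $s_2=0$ and $s_2=1$. Then (4.3) reads

$$H=(1-U_1)(1-U_2)+\big[\,U_2(1-U_3)+(1-U_2)U_3\,\big].$$

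4.2. **Proof of Theorem 3.3.** An element of $\mathcal{Q}$ is a finite sum of terms $q^2$ and $g_jq^2$ with $q\in\mathbb{R}[X(I_k)]$ and $j\in J_k$. Hence (2.1) and Theorem 3.4 show that, for every sparse $h$,

$$h>0\text{ on }\mathbf{K}\quad\Longrightarrow\quad\text{for all large }r,\ \ L_y(h)\ge0\text{ for every }y\text{ feasible for }\mathbf{Q}_r.\tag{4.4}$$

(a) A feasible solution of $\mathbf{Q}_{r+1}$ restricts to one of $\mathbf{Q}_r$, so $\inf\mathbf{Q}_r$ is nondecreasing. Each $x\in\mathbf{K}$ gives a feasible solution $y_\alpha=x^\alpha$ with value $f(x)$, so $\inf\mathbf{Q}_r\le\min\mathbf{P}$. For any real $\lambda<\min\mathbf{P}$, (4.4) with $h=f-\lambda$ gives $\inf\mathbf{Q}_r\ge\lambda$ for all large $r$.

(b) This part is standard, and we argue as in [13]. The conic duality theorem [2, Theorem 2.4.1] says that the dual value of a minimization SDP never exceeds the primal value. It also says that, if the primal is strictly feasible and bounded below, then the two values agree and the dual value is attained.

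Let $y_\alpha$ be the mean of $x^\alpha$ over $\mathbf{K}$ with respect to volume. Since $\mathbf{K}$ has an interior point, a nonzero polynomial that is nonnegative on $\mathbf{K}$ has positive mean. By (2.1), all matrices in (3.2) are then positive definite, so $\mathbf{Q}_r$ is strictly feasible. If $\inf\mathbf{Q}_r=-\infty$, both values are $-\infty$. Otherwise they agree and the dual value is attained, and by (a) this is the case for all large $r$.

(c) Fix $i$, a number $\varepsilon>0$ and a sign, and consider the sparse polynomials

$$h_t:=\varepsilon\pm(X_i-x_i^*)+t\,(f-\min\mathbf{P}),\qquad t=1,2,\dots$$

On $\mathbf{K}$ they are nondecreasing in $t$. They equal $\varepsilon$ at $x^*$ and tend to $+\infty$ at all other points of $\mathbf{K}$. By (C), some $h_t$ is positive on $\mathbf{K}$. Since $L_{y^r}(f)\le\min\mathbf{P}+\delta_r$, (4.4) gives, for this $t$ and all large $r$,

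$$0\le L_{y^r}(h_t)\le\varepsilon\pm\big(L_{y^r}(X_i)-x_i^*\big)+t\,\delta_r.$$

Using both signs, we get $\limsup_r|L_{y^r}(X_i)-x_i^*|\le\varepsilon$ for every $\varepsilon>0$. $\square$

## 5. Conclusion

With a ball constraint on each block, convergence of the sparse SDP-relaxations under the running intersection property reduces to a fact about finite tables. The Bernstein basis makes the reduction possible because it is a product basis whose univariate factors sum to one. A table that is local to a block therefore yields a polynomial in the variables of that block. Other families of nonnegative univariate polynomials summing to one can be used in the same way, as the appendix illustrates.

## 6. Appendix

6.1. **Three univariate facts.** The following known results are used only for Proposition 3.5.

(A1) *Jackson kernel* [14, Proposition 6]. For each $N\ge1$ there are $\gamma_0=1$ and $\gamma_1,\dots,\gamma_N\in(0,1]$, with $1-\gamma_a\le\pi^2a^2/N^2$ for $a<N$, such that

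$$\Phi(x,z):=1+2\sum_{a=1}^N\gamma_aT_a(x)T_a(z)\ge0\qquad\text{on }[-1,1]^2.$$

(A2) *Markov–Lukács theorem* (see [14, Theorem 8]). A univariate polynomial of degree at most $N$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-Z^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $N+1$.

(A3) *Discrete orthogonality.* Let $z_s:=\cos\frac{(2s+1)\pi}{2N+2}$ for $s\in G=\{0,\dots,N\}$, and let $0\le a,b\le N$. The mean of $T_a(z_s)T_b(z_s)$ over $s\in G$ is $1$ if $a=b=0$, is $1/2$ if $a=b>0$, and is $0$ otherwise.

6.2. **Proof of Proposition 3.5.** We combine the estimate of [14] with Lemma 4.1. Since $|T_\alpha|\le1$ on $[-1,1]^n$, we have $A\ge\varepsilon$. Hence $\pi^2d^2/N^2\le\varepsilon/(2A)\le1/2$, and in particular $d<N$.

Put $\beta_s(Z):=\Phi(Z,z_s)/(N+1)$. By (A3),

$$\sum_{s\in G}T_a(z_s)\,\beta_s=\gamma_aT_a,\qquad0\le a\le N,$$

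and the case $a=0$ reads $\sum_s\beta_s=1$. With $\gamma_\alpha:=\prod_i\gamma_{\alpha_i}$, it follows that

$$h=\sum_{s\in G^n}\varphi(s)\prod_{i=1}^n\beta_{s_i}(X_i),\qquad\varphi(s):=\sum_\alpha\frac{c_\alpha}{\gamma_\alpha}\,T_\alpha(z_{s_1},\dots,z_{s_n}).$$

If $c_\alpha\ne0$, then $\sum_i\alpha_i\le d$, and so (A1) gives

$$0\le1-\gamma_\alpha\le\sum_i(1-\gamma_{\alpha_i})\le\frac{\pi^2d^2}{N^2}\le\frac{\varepsilon}{2A}\le\frac12.$$

Thus $0\le1/\gamma_\alpha-1\le\varepsilon/A$, and therefore $\varphi(s)\ge h(z_{s_1},\dots,z_{s_n})-\varepsilon\ge0$.

As $h$ is sparse, each $T_\alpha$ with $c_\alpha\neq0$ involves a single block. Exactly as in Step 3 of §4.1, Lemma 4.1 yields

$$h=\sum_{k=1}^p\ \sum_{s\in G^{I_k}}\varphi_k(s)\prod_{i\in I_k}\beta_{s_i}(X_i),\qquad\varphi_k\ge0.$$

Each $\beta_s$ has degree at most $N$ and is nonnegative on $[-1,1]$. Applying (A2) to every factor and multiplying out gives (3.4). $\square$
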